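# Constructing a Symmetric Nonnegative Matrix with Prescribed Spectrum Is NP-Hard Even with a Dominant Perron Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of constructing a symmetric nonnegative matrix of order $n$ from a realizable spectrum. Let $c=10^{-5}$. We prove that this task is NP-hard even if the Perron root is at least $n^c/3$, all other eigenvalues lie in $[-1,1]$, a solution with all entries at least $1/n$ is promised, and a Euclidean error of $n^c/3$ is allowed in the spectrum. It is also NP-hard to approximate, within a factor $n^c$, the least Perron root that makes a list symmetrically realizable. The main tool is a Perron–Frobenius decomposition for eigenspaces that may lie below large outlying eigenvalues. Finally, for infinitely many $n$, we give explicit realizable spectra with a dominance ratio of about $n/5$ on which the Riemannian dogleg method of Zhao, Yao, Bai and Jin fails from a nonempty open set of starting points.

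**Keywords.** Symmetric nonnegative inverse eigenvalue problem, hardness of approximation, Perron root, spurious local minimum.

**AMS subject classifications.** 15A18, 15B48, 65F18, 68Q17.

## 1 Introduction

A real matrix is nonnegative if it has no negative entry. The nonnegative inverse eigenvalue problem asks which lists occur as spectra of such matrices; see [8] for a survey. Its symmetric version is difficult already in order five [7]. We call a real list *realizable* if it is the spectrum of a symmetric nonnegative matrix, and we consider the construction problem.

**SNIEP.** *From a realizable list $\lambda_1\ge\dots\ge\lambda_n$, construct a symmetric nonnegative matrix with these eigenvalues.*

If $\lambda_1\ge\sum_{i\ge2}|\lambda_i|$, a construction of Fiedler [5] solves the problem. Iterative methods for general lists include gradient flows [2], alternating projections [11] and Riemannian Newton methods [14, 15]. Zhao, Yao, Bai and Jin [15] show that the accumulation points of their dogleg method are stationary, and that convergence to a solution is quadratic when a certain differential is surjective at such a point. They solve problems of order $5000$, with a strongly dominant Perron root, in fewer than ten outer iterations. This raises the question of whether dominance, together with the existence of a regular solution, makes the SNIEP tractable.

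The NP-hardness theorem of Borobia and Canogar [1] leaves this open. Their reduction from Partition uses a double Perron root to force reducibility, and each of their lists becomes realizable when one copy of that root is doubled.

We answer the question negatively in two ways.

First, let $c=10^{-5}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the SNIEP to within Euclidean error $n^c/3$ on all lists with $\lambda_1\ge n^c/3$ and $|\lambda_i|\le1$ for $i\ge2$ that have a solution with entries at least $1/n$ (Corollary 4.8). The surjectivity condition of [15] holds at such a solution. The underlying reduction tolerates a change of $n^{-\delta}$ in every eigenvalue, for any fixed $\delta\in(0,1)$ (Theorem 4.7).

Second, with no complexity assumption, the dogleg method can be trapped at a dominance ratio of about $n/5$ (Theorem 5.2). At ratio $n-1$, Fiedler's construction always applies.

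As in [1], we use multiplicity to force blocks, and vanishing traces to constrain them. The new difficulties are that the multiple eigenvalue lies far below the Perron root, and that a polynomial error can repair any small number of blocks. Each typical block must therefore encode a complete solution of a hard problem.

We use the following notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. Inequalities, absolute values, the negative part $X_-$ and the product $\odot$ are entrywise. We write $X_{F,G}$ for a submatrix, $X_F$ for a principal submatrix, and $X_{\cdot,F}$ for a set of columns. Vectors indexed by a subset are extended by zeros. The coordinate vectors are $e_a$, and $\mathbf 1$ and $J$ are the all-ones vector and matrix. Constants in $O(\cdot)$ are absolute.

Section 2 recalls the least-squares formulation. Section 3 proves the decomposition theorem, and Section 4 applies it to the SNIEP. Section 5 constructs the traps, and Section 6 concludes.

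## 2 Reformulation

Let $\Lambda=\operatorname{diag}(\lambda)$. Following [15], the SNIEP is the equation
$$\Phi(S,Q):=S\odot S-Q\Lambda Q^T=0,\qquad S=S^T,\quad Q^TQ=I.$$
Define the optimal residual and the least Perron root by
$$\operatorname{res}(\lambda)=\min_{S,Q}\|\Phi(S,Q)\|_F,$$
$$g(\lambda_2,\dots,\lambda_n)=\min\{L\ge\max_{i\ge2}|\lambda_i| : (L,\lambda_2,\dots,\lambda_n)\text{ is realizable}\}.$$
The latter is the symmetric form of Guo's index [6]. By the Hoffman–Wielandt inequality, $\operatorname{res}(\lambda)$ is the Euclidean distance from $\lambda$ to the realizable lists.

We use two elementary facts repeatedly.

**(F1)** If $X\ge0$ and $z\ge\alpha\mathbf 1$ with $\alpha>0$, then $\alpha\|X\|_F\le\|Xz\|$.

**(F2)** Let $X$ be symmetric, $\|y\|=1$ and $\|(X-\alpha I)y\|\le\varepsilon$. Then $X$ has an eigenvalue within $\varepsilon$ of $\alpha$. The component of $y$ in the eigenspaces at distance at least $\gamma$ from $\alpha$ has norm at most $\varepsilon/\gamma$.

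## 3 General eigenspaces below outlying eigenvalues

### 3.1 Problem statement

The top eigenspace of a symmetric nonnegative matrix has a basis of nonnegative vectors with disjoint supports. We need an approximate version for a matrix $\tilde A$ whose distance from the nonnegative matrices may be much larger than $\|\tilde A\|$.

**Assumption 3.1.** The matrices $A\ge0$ and $\tilde A$ are symmetric of order $n$, with $\|\tilde A\|\le1$ and $\|A-\tilde A\|_F\le\kappa$. Moreover:

1. The spectrum of $\tilde A$ lies in $[r-\eta,r]\cup[-1,r-\gamma]$, where $r\in[0,1]$ and $0<\eta<\gamma\le1$. We denote by $\Pi$ the spectral projection for the first interval.
2. There is a polynomial $p$ of degree $D\ge1$ with $\|p(\tilde A)-\Pi\|\le\eta$. The absolute values of its coefficients sum to at most $h$, where $h\ge1$.
3. We have $4h^6(2+\kappa)^{6D}\le\eta^3n$.

### 3.2 Decomposition analysis

Put $\xi=(\eta/\gamma)^{1/2}$. For nonzero columns $\Pi e_a$ and $\Pi e_b$, let $s_{ab}$ be the sine of their angle. Zero columns are omitted from sums involving $s_{ab}$. We first show that correlated columns are nearly parallel on average.

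**Lemma 3.2.** *Under Assumption 3.1,*
$$\|\Pi_-\|_F^2=O(\xi)n,\qquad \sum_{a,b}\Pi_{ab}^2s_{ab}^2=O(\xi^{1/6})n.$$

*Proof.* Set $E=A-\tilde A$, $G=p(A)-p(\tilde A)$ and $W=h(I+A)^D$. Entrywise, $|p(A)|\le W$ and $I\le W\le W^2$. Expanding the powers of $\tilde A+E$ shows that $\|E\|_F$, $\|G\|_F$ and $\|W\|$ are at most $h(2+\kappa)^D$. Hence
$$\|(|E|+|G|)W^2\|_F^2\le\eta^3n.$$
All but $\eta n$ indices $a$ therefore satisfy
$$\|(|E|+|G|)W^2e_a\|\le\eta. \tag{3.1}$$

Fix such an index and put $x=\Pi e_a$. Call a vector $y$ in the range of $\Pi$ *local* if $\|y\|\le1$ and $\|y-y'\|=O(\eta)$ for some $y'$ with $|y'|\le2W^2e_a$. For such a vector, (3.1) shows that $Ey'$ and $E|y'|$ are $O(\eta)$. Since $|y'|^TA|y'|\ge y'^TAy'$, we obtain
$$r\|y\|^2-\gamma\|(I-\Pi)|y|\|^2\ \ge\ |y|^T\tilde A|y|\ \ge\ y^T\tilde Ay-O(\eta)\ \ge\ r\|y\|^2-O(\eta).$$
Thus $\|(I-\Pi)|y|\|=O(\xi)$, and
$$\langle x,|y|\rangle=(\Pi|y|)_a=|y_a|+O(\xi). \tag{3.2}$$

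The vector $x$ is local, with $x'=p(A)e_a$. Since $x_a=\|x\|^2$, (3.2) gives $\|x_-\|^2=O(\xi)$.

For a sign vector $\epsilon\in\{\pm1\}^n$, consider
$$y=\Pi_{aa}\,\Pi(\epsilon\odot x)-\langle x,\epsilon\odot x\rangle x .$$
It satisfies $\|y\|\le1$ and $y_a=0$. It is local, because (3.1) gives $\Pi(\epsilon\odot x)=p(A)(\epsilon\odot x')+O(\eta)$. By (3.2),
$$\langle\epsilon\odot x,y\rangle\le\langle|x|,|y|\rangle\le\langle x,|y|\rangle+2\|x_-\|=O(\xi^{1/2}).$$
Averaging over $\epsilon$ yields
$$\sum_b\Pi_{ab}^2(\Pi_{aa}\Pi_{bb}-\Pi_{ab}^2)=\sum_b\Pi_{ab}^2\,\Pi_{aa}\Pi_{bb}\,s_{ab}^2=O(\xi^{1/2}).$$

For an index violating (3.1), this sum and $\|x_-\|^2$ are at most $1$. Summing over $a$ proves the first assertion, and gives $\sum_{a,b}\Pi_{ab}^2\Pi_{aa}\Pi_{bb}s_{ab}^2=O(\xi^{1/2})n$.

Consequently the pairs with $\Pi_{aa},\Pi_{bb}\ge\xi^{1/6}$ contribute $O(\xi^{1/6})n$ to the second assertion. The other pairs contribute at most $2\xi^{1/6}n$, since $\sum_b\Pi_{ab}^2=\Pi_{aa}$. ∎

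We now cluster the columns by direction, an idea familiar from higher-order Cheeger inequalities [10].

**Theorem 3.3.** *Under Assumption 3.1, there are nonnegative unit vectors $z_1,\dots,z_m$ with disjoint supports such that*
$$\Big\|\Pi-\sum_jz_jz_j^T\Big\|_F^2=O\big((\eta/\gamma)^{1/24}\big)n .$$
*The same bound holds for $|m-\operatorname{rank}\Pi|$ and for $\sum_j\|(I-\Pi)z_j\|^2$.*

*Proof.* Put $\beta=\xi^{1/12}$. We may assume $\beta\le1/200$, since otherwise $m=0$ will do. Let $u_a=\Pi e_a/\sqrt{\Pi_{aa}}$, and call $a$ a *center* if $\sum_bu_a(b)^2s_{ab}^2\le\beta$. By Lemma 3.2, the sum of $\Pi_{aa}$ over the noncenters is $O(\beta)n$.

For a center $a$, let $B(a)=\{b:s_{ab}\le1/10\}$. The squared norm of $u_a$ outside $B(a)$ is at most $100\beta$. Choose a maximal family of centers with disjoint sets $B(a)$. For each chosen center, let $\hat u_a$ be the normalized restriction of $u_a$ to $B(a)$, and put $\hat\Pi=\sum\hat u_a\hat u_a^T$.

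The sine is a metric on lines. By maximality, every center $a'$ thus has a chosen center $a$ with $s_{aa'}\le1/5$. By Cauchy–Schwarz,
$$\sum_b\min\{u_a(b)^2,u_{a'}(b)^2\}\ge1-\tfrac12\|u_a-u_{a'}\|\,\|u_a+u_{a'}\|=1-s_{aa'}\ge\tfrac45 .$$
Summing $s_{aa'}^2\le2s_{ab}^2+2s_{a'b}^2$ with these weights gives $s_{aa'}^2\le5\beta$.

It follows that $\|(I-\hat\Pi)u_{a'}\|^2=O(\beta)$ for every center, so $\|(I-\hat\Pi)\Pi\|_F^2=O(\beta)n$. Also $\|(I-\Pi)\hat\Pi\|_F^2\le100\beta n$. Adding these gives $\|\Pi-\hat\Pi\|_F^2=O(\beta)n$.

Take the vectors $|\hat u_a|$ as the $z_j$. Then $\sum z_jz_j^T=|\hat\Pi|$, and
$$\|\Pi-|\hat\Pi|\|_F\le2\|\Pi_-\|_F+\|\Pi-\hat\Pi\|_F .$$
This proves the main bound. The remaining assertions follow because, for orthogonal projections $P$ and $P'$, both $|\operatorname{rank}P-\operatorname{rank}P'|$ and $\|(I-P)P'\|_F^2$ are at most $\|P-P'\|_F^2$. ∎

## 4 Application to the SNIEP

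### 4.1 A basic spectrum

Our lists cluster around thirteen fixed numbers, the eigenvalues of a weighted cycle.

**Lemma 4.1.** *There are real algebraic numbers $\theta_0,\dots,\theta_{12}$ with distinct squares and $\frac12\ge\theta_0>|\theta_i|$ for $i\ge1$, and a constant $c_0>0$, with the following properties.*

1. *We have $\sum_i\theta_i^j=0$ for $j=1,3,\dots,11$.*
2. *Every rational linear relation among the $\theta_i$ is a multiple of $\sum_i\theta_i=0$.*
3. *Let $V=\{d\in\mathbb R^{13}:\sum_i\theta_i^{j-1}d_i=0,\ j=1,3,\dots,11\}$. If $d\in V$ and $\|d\|\le c_0$, some symmetric nonnegative matrix has eigenvalues $\theta_i+d_i+O(\|d\|^2)$.*
4. *Let $R\ge0$ be symmetric of order $13$, with eigenvalues within $c_0$ of $\theta_0,\dots,\theta_{12}$ respectively. Then all entries of $(I+R)^{12}$ and of the unit Perron vector of $R$ are at least $c_0$.*

*Proof.* The $13$-cycle with edge weights $w_1,\dots,w_{13}$ has characteristic polynomial
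$$\chi(x)=x^{13}-m_1x^{11}+\dots+m_6x-2w_1\cdots w_{13},$$
where $m_j$ sums the products of squared weights over all $j$-edge matchings.

Start with small distinct positive $w_1,w_3,\dots,w_{11}$ and all other weights zero. The roots are simple, and the Jacobian of $(m_1,\dots,m_6)$ in these six weights is nonsingular. Both properties persist when $w_2,w_4,\dots,w_{12}$ become slightly positive. At that point the constant term has a nonzero derivative only in $w_{13}$. So the map from weights to the seven coefficients has rank seven, and this persists for small $w_{13}>0$.

We thus obtain an open set of coefficient vectors. Choose in it rational coefficients that satisfy Eisenstein's criterion at $2$; such vectors are dense. Let the $\theta_i$ be the roots, with $\theta_0$ the Perron root. Their squares are distinct because $\chi(x)+\chi(-x)$ is a nonzero constant.

Property 1 holds for all weights, since there is no odd closed walk shorter than $13$. The derivative of the eigenvalue map therefore takes values in $V$. It has rank seven, and $\dim V=7$ by the Vandermonde determinant. This proves property 3.

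The polynomial $\chi$ is irreducible of prime degree, so its Galois group contains a $13$-cycle. Under this cycle, $\mathbb Q^{13}$ is the sum of $\mathbb Q\mathbf 1$ and an irreducible subspace. The space of relations is invariant, proper, and contains $\mathbf 1$. This proves property 2.

A symmetric nonnegative matrix with spectrum exactly $\theta$ has zero diagonal. Each of its irreducible blocks then has trace zero, so by property 2 there is only one block. Property 4 follows by compactness. ∎

By the Vandermonde determinant, any seven coordinates of a vector in $V$ can be prescribed freely and determine the rest. Hence there are constants $b_6=1,b_7,\dots,b_{12}$ such that
$$d_i=b_id_6+O\big(\max_{j\le5}|d_j|\big)\qquad(d\in V,\ i\ge6). \tag{4.1}$$
No $b_i$ is zero, since a nonzero vector in $V$ cannot have seven zero coordinates.

### 4.2 The reduction

We start from systems of equations $x_a+x_b+x_{a'}+x_{b'}=0$ in unknowns $x_j\in\{\pm1\}$. By Schaefer's theorem [12], satisfiability for a fixed Boolean relation is NP-complete unless the relation contains a constant vector or is closed under conjunction, disjunction, majority or ternary sum modulo two. The relation "exactly two of four" has none of these properties, so our starting problem is NP-complete.

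Give each occurrence its own variable, and join the copies of an original variable by a chain of equations $x_j-x_{j'}=0$. Let $s$ be the number of variables. By adding unused variables, we may assume that $s$ exceeds any required absolute constant.

A *literal* is a pair $f=(j,\pm)$, and we identify the literals with $1,\dots,2s$. Introduce unknowns $m_f$, substitute $x_j=m_{(j,+)}-m_{(j,-)}$, and add the equations
$$m_{(j,+)}+m_{(j,-)}-m_{(j+1,+)}-m_{(j+1,-)}=0\qquad(1\le j<s).$$

Divide the equations into five classes: the original equations, the odd and the even chain links, and the added equations with odd and with even $j$. A variable occurs in at most one equation of each class. If it occurs in none, assign it its own equation with zero coefficients. Number the equations in each class by distinct integers in $[1,s]$.

For a literal $f$, let $\ell_i(f)$ be the number of its equation in class $i$, and let $\alpha_i(f)\in\{0,\pm1\}$ be its coefficient there. The system becomes
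$$\sum_{f:\ \ell_i(f)=\ell}\alpha_i(f)m_f=0\qquad(1\le i\le5,\ 1\le\ell\le s). \tag{4.2}$$
The all-ones vector solves (4.2). The original instance is satisfiable if and only if (4.2) has a nonnegative integer solution with $1\le\sum m_f\le s$, since such a solution selects exactly one literal of each variable.

We write $\tilde O(x)$ for a quantity of norm at most $s^Cx$, with $C$ absolute. Put $t=s^{-K}$, where the integer $K$ is fixed sufficiently large in terms of the finitely many constants $C$ below. None of these constants depends on $K$.

For each literal, define $d^f\in V$ by
$$d_0^f=0,\qquad d_i^f=t^4\ell_i(f)+\frac{t^6\alpha_i(f)}{2s}\quad(1\le i\le5),\qquad d_6^f=t^4s^2f .$$
By (4.1),
$$d_i^f=b_it^4s^2f+O(st^4)\qquad(i\ge6). \tag{4.3}$$
The thirteen *ideal values* of $f$ are
$$\lambda_0^f=\begin{cases}\theta_0+s(s-1)t^6+t^7,&f=(1,\pm),\\ \theta_0-st^6,&\text{otherwise},\end{cases}$$
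$$\lambda_i^f=\begin{cases}\theta_i+t^4\ell_i(f)+t^6\alpha_i(f),&1\le i\le5,\\ \theta_i+d_i^f,&6\le i\le12.\end{cases}$$
The values with $i\ge6$ will identify a literal, those with $1\le i\le5$ will enforce (4.2), and those with $i=0$ will enforce $\sum m_f\le s$.

Fix $\delta\in(0,1)$, and put $M=t^{-\lceil5000/\delta\rceil}$ and $n=26sM$. Round each ideal value to a multiple of $t^8$, with error at most $t^8$, treating equal values alike. Let $\lambda$ consist of $M$ copies of the resulting $26s$ numbers, in decreasing order. It is computable in time polynomial in $s$.

In the rest of this section, $\mu$ is any decreasing list with $\|\mu-\lambda\|_\infty\le n^{-\delta}$. Since $n^{-\delta}\le t^{5000}$, its entries are within $2t^8$ of their ideal values.

**Lemma 4.2.** *If the instance is satisfiable and $L\ge\mu_1$, then $(L,\mu_2,\dots,\mu_n)$ is the spectrum of a symmetric matrix with all entries at least $c_0^2(L-\mu_1)/n$.*

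*Proof.* Let $\mathcal X$ be the set of literals of a satisfying assignment. For $f\in\mathcal X$, Lemma 4.1 gives $R_f\ge0$ with eigenvalues $\theta_i+d_i^f+\tilde O(t^8)$. Let $y_{f,i}\in\mathbb R^{13s}$ be the corresponding orthonormal eigenvectors of $\bigoplus R_f$, with $y_{f,0}\ge0$.

Within each equation of class $i$, pair the literals of $\mathcal X$ that have coefficient $1$ with those that have coefficient $-1$. Denote this symmetric relation by $\sim_i$. We couple the blocks through their eigenvectors, as in [5]:
$$R=\bigoplus_fR_f+st^6\sum_{f\ne f'}y_{f,0}y_{f',0}^T+t^6\sqrt{1-\frac1{4s^2}}\ \sum_{i=1}^5\sum_{f\sim_if'}y_{f,i}y_{f',i}^T .$$
The entries of the off-diagonal blocks are at least $t^6(sc_0^2-5)$, so $R\ge0$.

In the basis $y_{f,i}$, and up to an error $\tilde O(t^8)$, the matrix $R$ is a direct sum of three kinds of blocks:

- the block $\theta_0I+st^6(J-I)$ of order $s$;
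- a block of order two with eigenvalues $\theta_i+t^4\ell_i(f)\pm t^6$ for each pair;
- the remaining ideal values, as blocks of order one.

Put $y=s^{-1/2}\sum_fy_{f,0}$, whose entries are at least $c_0/\sqrt s$. Any list within $2t^8$ of the ideal values of $\mathcal X$ is thus the spectrum of a symmetric matrix $R+t^7yy^T+\tilde O(t^8)$ with top eigenvector $y$. This matrix is positive.

The complement of $\mathcal X$ is also a satisfying assignment. Take $M$ such matrices for each of the two assignments. Give all of them the top eigenvalue $\mu_{2M}$, and use $\mu_{2M+1},\dots,\mu_n$ for their other eigenvalues. Form their direct sum, with block Perron vectors $y_1,\dots,y_{2M}$.

As in Soules' construction [13], let $P_l$ project onto the span of $y_1,\dots,y_{l-1}$ and $y_l+\dots+y_{2M}$. These projections are nested and nonnegative, $P_l$ has rank $l$, and $P_1\ge c_0^2J/n$. Adding
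$$(L-\mu_1)P_1+\sum_{l<2M}(\mu_l-\mu_{l+1})P_l$$
to the direct sum gives the required matrix. ∎

### 4.3 Recovery of an assignment

Throughout this subsection we suppose that $\operatorname{res}(\mu)\le\kappa:=n^c$, with $c=10^{-5}$. There are then symmetric matrices $A\ge0$ and $\tilde A$ such that $\tilde A$ has spectrum $\mu$ and $E=A-\tilde A$ satisfies $\|E\|_F\le\kappa$. Note that $\kappa^2\le t^{100}n$.

Let $\hat A$ have the eigenvectors of $\tilde A$ and the corresponding ideal values, so that $\|\hat A-\tilde A\|\le2t^8$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\tilde A$ for its $n/13$ and its $2M$ largest eigenvalues, respectively.

For an index set $B$, put
$$\omega(B)=\sum_{a\in B}\ \sum_{j=1,3,\dots,11}(A^j)_{aa}\ge0 .$$
The sum $\sum_f(\lambda_i^f-\theta_i-d_i^f)$ equals $2t^7$ for $i=0$, and it vanishes otherwise because the all-ones vector solves (4.2). Since $d^f\in V$, Taylor expansion gives $\operatorname{tr}\tilde A^j=\tilde O(t^7)n$ for odd $j\le11$. Also $|\operatorname{tr}A^j-\operatorname{tr}\tilde A^j|\le\sqrt n(1+\kappa)^j\le t^7n$. Therefore
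$$\omega(\{1,\dots,n\})=\tilde O(t^7)n. \tag{4.4}$$

Call a set $F$ of thirteen indices a *cell* if $\|A_{F^c,F}\|\le t^{1/500}$, $\|E_{\cdot,F}\|_F\le t$, and the eigenvalues of $A_F$ are within $2t^{1/500}$ of $\theta_0,\dots,\theta_{12}$ respectively.

**Lemma 4.3.** *There are disjoint cells covering all but $O(t^{1/16})n$ indices.*

*Proof.* Apply Theorem 3.3 to $\Pi_1$, with $\eta=t^3$, a constant gap $\gamma$, and $p(x)=\prod_{i\ge1}(x-\theta_i)/(\theta_0-\theta_i)$. The resulting bound is $O(t^{1/8})n$. Keep the vectors $z$ whose supports $B$ satisfy
$$\|(I-\Pi_1)z\|\le t^{1/32},\qquad\|E_{\cdot,B}\|_F\le t,\qquad\omega(B)\le t .$$
By disjointness and (4.4), at least $n/13-O(t^{1/16})n$ vectors remain. Each satisfies $\|Az-\theta_0z\|\le\tau:=3t^{1/32}$.

Suppose that one of them has $|B|\le13$. Order its largest entries as $z_{(1)}\ge\dots\ge z_{(14)}=0$, and put $\bar z_l=\max\{z_{(l)},\tau\}$. Since $\bar z_1\ge1/4$, some $l\le13$ has $\bar z_{l+1}/\bar z_l\le(4\tau)^{1/13}$. In particular $\bar z_l=z_{(l)}$. Let $F$ index the $l$ largest entries. By (F1),
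$$\bar z_l\|A_{F^c,F}\|\le\|(Az)_{F^c}\|\le5\bar z_{l+1},$$
so $\|A_{F^c,F}\|=O(t^{1/416})\le t^{1/500}$.

By (F2), each eigenvalue of $A_F$ is within $2t^{1/500}$ of some $\theta_i$. Their sum lies in $[0,t]$. There are only finitely many sums of at most thirteen $\theta_i$, so Lemma 4.1(2) forces each $\theta_i$ to occur exactly once. Hence $B=F$ is a cell.

Every remaining support is thus a cell or has at least fourteen elements. Their total size is at most $n$, so only $O(t^{1/16})n$ of them are not cells. ∎

From now on, "cell" refers to a member of this family. We next find a nearly exact eigenvector of $A$ with small support. Let $\rho>\rho'$ be the two rounded values of $\lambda_0^f$.

**Lemma 4.4.** *There is a unit vector $z\ge0$ whose support $B$ is covered by cells and satisfies*
$$|B|=O(s),\qquad\omega(B)=\tilde O(t^7),\qquad\|E_{\cdot,B}\|_F+\|(\Pi_2-zz^T)_{\cdot,B}\|_F\le t^{20}.$$
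*In particular, $Az=\rho z+O(t^{20})$.*

*Proof.* Apply Theorem 3.3 to $\Pi_2$, with $\gamma=t^6$, $\eta=t^{1100}$ and
$$p(x)=\frac{x-\rho'}{\rho-\rho'}\prod_{i=1}^{12}\Big(\frac{x-\theta_i}{\rho-\theta_i}\Big)^{300}.$$
Here $D=3601$, $h=O(t^{-6})$ and $\|p(\tilde A)-\Pi_2\|=\tilde O(t^{1194})$. The third part of Assumption 3.1 holds because $6Dc<1/4$ and $n\ge t^{-5000}$.

The resulting bound is $O(t^{45})n$, so we obtain at least $M$ vectors. For each of them consider five quantities: $|B|$, $\omega(B)$, the number of indices of $B$ outside cells, and the squares of the two norms in the statement. Their averages are $O(s)$, $\tilde O(t^7)$, $\tilde O(t^{1/16})$, $\tilde O(t^{100})$ and $\tilde O(t^{45})$. By Markov's inequality, some vector has all five quantities at most six times their averages. The third is then an integer below one. ∎

Call a cell $F$ *active* if $\max_{a\in F}z_a\ge t^8$. At least one cell is active. The next lemma attaches a literal to each active cell.

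**Lemma 4.5.** *Let $F$ be active. Then $\min_Fz\ge2^{-13}c_0\max_Fz$ and $\|A_{F^c,F}\|=\tilde O(t^6)$. Moreover, for some literal $f$, the eigenvalues of $A_F$ are $\theta_i+d_i^f+\tilde O(t^7)$.*

*Proof.* Nonnegativity gives $A_Fz_F\le z_F+O(t^{20})\mathbf 1$. Iterating, we get $(I+A_F)^{12}z_F\le2^{12}z_F+O(t^{20})\mathbf 1$, and Lemma 4.1(4) proves the first assertion. In particular $F\subseteq B$. Since $(Az)_{B^c}=O(t^{20})$, (F1) gives $\|A_{B^c,F}\|=O(t^{12})$.

Put $x=\|A_{F^c,F}\|$. Let $y$ and $y'$ be the unit Perron vectors of $A_F$ and $A_{F'}$, where $F'$ is another cell. By (F2),
$$\|(I-\Pi_1)y\|=O(x+t^{20}),\qquad\|(I-\Pi_1)y'\|=O(t^{1/500}).$$
The vectors $y$ and $y'$ are orthogonal, and $\|(\tilde A-\theta_0I)\Pi_1\|=\tilde O(t^6)$. Hence
$$c_0^2\|A_{F',F}\|\le y'^TAy=y'^T(\tilde A-\theta_0I)y+O(t^{20})\le\tilde O(t^6)+O(t^{1/500})x .$$
Summing over the $O(s)$ cells that meet $B$ gives $x\le\tilde O(t^6)+\tilde O(t^{1/500})x$. Thus $x=\tilde O(t^6)$.

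Let $(\theta_i+d_i,y_i)$ be the eigenpairs of $A_F$, with $\|y_i\|=1$. Then
$$\|(\hat A-(\theta_i+d_i)I)y_i\|=\tilde O(t^6),\qquad y_i^T\hat Ay_i=\theta_i+d_i+O(t^8).$$
By (F2), $\theta_i+d_i=\lambda_i^{f_i}+\tilde O(t^6)$ for some literal $f_i$. In particular $d=\tilde O(t^4)$, and $d_i=O(st^4)$ for $i\le5$.

For $i\ge6$, (4.3) shows that $\lambda_i^{f_i}$ is at distance at least $t^4$ from all other distinct eigenvalues of $\hat A$. Expansion in eigenvectors gives
$$|y_i^T(\hat A-\lambda_i^{f_i}I)y_i|\le t^{-4}\|(\hat A-\lambda_i^{f_i}I)y_i\|^2=\tilde O(t^8).$$
So $d_i=d_i^{f_i}+\tilde O(t^8)$ for $i\ge6$.

For odd $j\le11$ we have $0\le\operatorname{tr}(A_F^{\,j})\le\omega(B)$. By Taylor expansion, $d$ is therefore within $\tilde O(t^7)$ of $V$. Now (4.1) and (4.3) give $b_is^2(f_i-f_6)=O(s)$ for $i\ge6$. Since $s$ is large, $f_6,\dots,f_{12}$ equal a single literal $f$. Seven coordinates determine a vector in $V$, so $d=d^f+\tilde O(t^7)$. ∎

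**Lemma 4.6.** *If $\operatorname{res}(\mu)\le n^c$, the instance is satisfiable.*

*Proof.* Let $m_f$ count the active cells with literal $f$. We show that $1\le\sum m_f\le s$ and that $m$ solves (4.2).

Let $y$ be the unit Perron vector of an active cell. By Lemma 4.5 and (F2), $\|(I-\Pi_1)y\|=\tilde O(t^6)$. Hence
$$\theta_0+\tilde O(t^7)=y^T\hat Ay=\theta_0-st^6+s^2t^6\|\Pi_2y\|^2+\tilde O(t^7).$$
By Lemma 4.4, $\Pi_2y=\langle z,y\rangle z+O(t^{20})$. It follows that
$$\langle z,y\rangle^2=1/s+\tilde O(t). \tag{4.5}$$
Bessel's inequality now shows that there are at most $s$ active cells.

Let $U$ be their union. By (4.5) and Lemma 4.5, $z\ge1/s$ on $U$, while $\|z_{U^c}\|=\tilde O(t^8)$. By (F1), $\|A_{U^c,U}\|=\tilde O(t^8)$. By (F2), every eigenvalue of $A_U$ is therefore within $\tilde O(t^8)$ of an ideal value.

Fix $i$ and $\ell$ as in (4.2). Let $G=A_U-(\theta_i+t^4\ell)I$, and let $G_0$ be its block diagonal part with respect to the cells. Then $\|G-G_0\|=\tilde O(t^6)$. Each eigenvalue of either matrix is $\tilde O(t^6)$ or has modulus at least $t^4/2$.

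Let $P$ and $P_0$ be the spectral projections of $G$ and $G_0$ for the small eigenvalues. The Davis–Kahan theorem [4] bounds $\|P-P_0\|$ by a constant times the perturbation divided by the gap, so $\|P-P_0\|=\tilde O(t^2)$. Both $GP$ and $P_0G$ are $\tilde O(t^6)$. The identity $P-P_0=P(P-P_0)+(P-P_0)P_0$ thus gives
$$\operatorname{tr}(GP)-\operatorname{tr}(GP_0)=\tilde O(t^8).$$

The first trace is an integer multiple of $t^6$, up to $\tilde O(t^8)$. Since $P_0$ is block diagonal, the second is
$$\operatorname{tr}(G_0P_0)=\frac{t^6}{2s}\,\Sigma+\tilde O(t^7),$$
where $\Sigma$ is the left side of (4.2). So $\Sigma/(2s)$ is within $\tilde O(t)$ of an integer. As $\Sigma$ is an integer with $|\Sigma|\le s$, it is zero. ∎

### 4.4 Hardness results

Lemmas 4.2 and 4.6 together prove the main theorem.

**Theorem 4.7.** *Let $c=10^{-5}$ and fix $\delta\in(0,1)$. There is a polynomial-time map from instances of an NP-complete problem to decreasing rational lists $\lambda\in[-1,1]^n$, with a common denominator at most $n^\delta$, such that the following holds for every decreasing list $\mu$ with $\|\mu-\lambda\|_\infty\le n^{-\delta}$.*

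1. *For a yes-instance and any $L\ge\mu_1$, the list $(L,\mu_2,\dots,\mu_n)$ has a symmetric realization with all entries at least $c_0^2(L-\mu_1)/n$.*
2. *For a no-instance, $\operatorname{res}(\mu)>n^c$.*

**Corollary 4.8.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs any of the following tasks on rational input.*

1. *Distinguish lists in $[-1,1]^n$ with $\operatorname{res}(\lambda)=0$ from those with $\operatorname{res}(\lambda)>n^c$.*
2. *Output a number between $g(\lambda_2,\dots,\lambda_n)$ and $n^cg(\lambda_2,\dots,\lambda_n)$.*
3. *Given a list with $\lambda_1\ge n^c/3$ and $|\lambda_i|\le1$ for $i\ge2$, promised to have a symmetric realization with all entries at least $1/n$, output a rational symmetric nonnegative matrix whose ordered spectrum is within Euclidean distance $n^c/3$ of the list.*

*Proof.* Take $\mu=\lambda$ in Theorem 4.7. Part 1 is immediate.

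For part 2, yes-instances have $g\le1$. For a no-instance, realizability of $(L,\lambda_2,\dots,\lambda_n)$ implies $|L-\lambda_1|\ge\operatorname{res}(\lambda)>n^c$. Since $0\le\lambda_1\le1$, this gives $g>n^c$.

For part 3, replace $\lambda_1$ by $L=\lceil n^c/3\rceil$. As $n$ is large, yes-instances satisfy the promise. For no-instances, every realizable list is at distance more than $n^c-L\ge n^c/3+1$ from the new list. To decide the instance, run the supposed algorithm up to its time bound, check that its output is symmetric and nonnegative, and compute the spectral distance to accuracy $1/4$. ∎

**Remark 4.9.** The formulas in [15, Section 4] give
$$\langle Z,\mathrm D\Phi\,\mathrm D\Phi^*[Z]\rangle\ge4\min_{a,b}S_{ab}^2\,\|Z\|_F^2 .$$
At the solution promised in part 3, the differential is therefore surjective, with least singular value at least $2/\sqrt n$. Also, the polynomial form of the bounds is the strongest possible: the residual in part 1 never exceeds $\sqrt n$, and $\sum_{i\ge2}|\lambda_i|$ approximates $g$ within a factor $n$.

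## 5 Explicit traps for the dogleg method

Local methods can fail at much larger dominance ratios. Let $m\ge2$, $q=3^m$, $k=(q-1)/2$ and $n=5k+1$. Let $T$ be the set of $q$ points of $\mathbb F_3^m$, and $H$ the set of its $3k$ affine hyperplanes. Let $C$ be the $H\times T$ incidence matrix, and let $P=I_k\otimes J_3$ record the parallel classes. With $b=\sqrt{3/q}$, define
$$A=\begin{pmatrix}(J-P)/3&bC\\ bC^T&0\end{pmatrix},\qquad N=\begin{pmatrix}kP/3&b(J-C)/2\\ b(J-C)^T/2&J/q\end{pmatrix}.$$
For $m=3$, the matrix $3A$ is the adjacency matrix of one of van Dam's graphs with three eigenvalues [3]. The matrix $N$ is nonnegative, and it is positive exactly where $A$ vanishes. Commuting matrices of this kind appear in Laffey's theory of extreme matrices [9].

We have $PC=J$ and $C^TC=(q/3)I+(k-q/3)J$. Hence $bC$ maps $\mathbf 1^\perp$ isometrically onto $\ker P$. The space splits into the following subspaces, invariant under both $A$ and $N$.

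- On vectors constant on $H$ and on $T$, the matrix $A$ acts in an orthonormal basis as $\left(\begin{smallmatrix}k-1&\sqrt k\\ \sqrt k&0\end{smallmatrix}\right)$, and $N=A+I$.
- On $\ker P\oplus\mathbf 1^\perp$, the matrix $A$ has eigenvalues $\pm1$, each $2k$ times, and $N=-A/2$.
- On vectors supported on $H$, constant on parallel classes and of sum zero, $A=-I$ and $N=kI$.

Thus $A$ has eigenvalues $k,1,-1$ with multiplicities $1,2k,3k$. Moreover $AN=NA$ and $\langle N,\Pi_+\rangle=-k$, where $\Pi_+$ is the eigenprojection of $A$ for $1$.

**Lemma 5.1.** *If $X$ is tangent at $A$ to the orthogonal similarity orbit of $A$, and $X$ vanishes wherever $A$ does, then $X=0$.*

*Proof.* Write $X=\left(\begin{smallmatrix}W&Y\\ Y^T&0\end{smallmatrix}\right)$. We have $A^2=I+vv^T$, with $v$ positive and constant on each of $H$ and $T$. Differentiating along the orbit gives, for some vector $u$,
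$$AX+XA=vu^T+uv^T. \tag{5.1}$$
The $T\times T$ block reads $C^TY+Y^TC=\mathbf 1w^T+w\mathbf 1^T$, where $w$ is a positive multiple of $u_T$.

Since $Y$ is supported on incidences, the entry $(C^TY)_{x',x}$ for $x'\ne x$ depends only on $x$ and the line through $x,x'$. The three equations for the pairs on a line then force this entry to equal $w_x$. The diagonal equation gives the same value for $x'=x$.

Each column of $Y$ is therefore orthogonal to $C\mathbf 1^\perp=\ker P$, so it is constant on parallel classes. It vanishes on two members of each class. Thus $Y=0$, and $u_T=0$.

The $H\times T$ block of (5.1) now shows that $W$ annihilates $\ker P$, so $WP=PW=3W$. The $H\times H$ block then gives $W=\mathbf 1w'^T+w'\mathbf 1^T$ for some $w'$. Since $W$ has zero diagonal, $W=0$. ∎

We need three properties of the dogleg method of [15], with the step rule of its Procedure 5.1.

- The Newton step is $\mathrm D\Phi^*[Z]$, where $\|(\mathrm D\Phi\,\mathrm D\Phi^*+\sigma)[Z]+\Phi\|_F\le\|\Phi\|_F$ and $\sigma=\min\{\sigma_{\max},\|\Phi\|_F\}$.
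- The step actually taken is no longer than the Newton step.
- Accepted steps do not increase $\|\Phi\|_F$.

**Theorem 5.2.** *Fix $m\ge2$ and the parameter $\sigma_{\max}$. For all sufficiently small $\varepsilon>0$, the list*
$$\big(k,\ \underbrace{1+\varepsilon,\dots,1+\varepsilon}_{2k},\ \underbrace{-1,\dots,-1}_{3k}\big)$$
*is realizable, but there is a nonempty open set $\Omega$ of pairs $(S,Q)$ on which $\|\Phi\|_F$ is bounded away from zero. The set $\Omega$ contains a local minimizer of $\|\Phi\|_F$, and dogleg iterates started in $\Omega$ never leave it.*

*Proof.* A realization is the direct sum of $J_{k+1}-I$ and $2k$ copies of $(1+\varepsilon/2)J_2-I$.

Let $\Lambda_\varepsilon$ be the diagonal matrix of the list, and put $d(Q)=\|Q\Lambda_0Q^T-A\|_F$. We claim that, for some $r>0$,
$$\|\Phi(S,Q)\|_F\ge r\,(d(Q)+\varepsilon)\qquad\text{whenever }d(Q)\le r,\ 0<\varepsilon\le r. \tag{5.2}$$
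Otherwise, take counterexamples with $r\to0$. Along a subsequence,
$$\frac{Q\Lambda_\varepsilon Q^T-A}{d(Q)+\varepsilon}\to X+\tau\Pi_+,$$
where $X$ is tangent to the orbit, $\tau\ge0$ and $\|X\|_F+\tau=1$. The limit is nonnegative wherever $A$ vanishes. Since $N$ commutes with $A$, we have $\langle N,X\rangle=0$, and so
$$0\le\langle N,X+\tau\Pi_+\rangle=-k\tau .$$
Hence $\tau=0$, and $X$ vanishes wherever $A$ does. This contradicts Lemma 5.1 and proves (5.2).

Let $\Omega=\{(S,Q):d(Q)<r,\ \|\Phi(S,Q)\|_F<n\varepsilon\}$. It contains a pair with $S\odot S=Q\Lambda_0Q^T=A$. For small $\varepsilon$, (5.2) gives $\|\Phi\|_F\ge r\varepsilon$ and $d(Q)\le r/2$ on $\Omega$. The minimum of $\|\Phi\|_F$ over the compact closure of $\Omega$ is therefore attained in $\Omega$.

The operator $\mathrm D\Phi^*(\mathrm D\Phi\,\mathrm D\Phi^*+\sigma)^{-1}$ has norm at most $1/(2\sqrt\sigma)$. Every step from $\Omega$ thus has length at most $\|\Phi\|_F/\sqrt\sigma$, which tends to zero uniformly as $\varepsilon\to0$. By compactness of the orthogonal group, the retracted step changes $d(Q)$ by less than $r/2$ for small $\varepsilon$. Since the residual does not increase, the next iterate lies in $\Omega$. ∎

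## 6 Concluding remarks

A dominance ratio of order $n^c$, a positive regular solution and a polynomial error tolerance together do not make the SNIEP tractable, unless $\mathrm P=\mathrm{NP}$. For the dogleg method, even a ratio of about $n/5$ does not guarantee convergence to a solution from almost every starting point.

We have not optimized the exponent $c=10^{-5}$, and the hardness theorem is asymptotic. It does not reach the ratios of order $\sqrt n$ that occur for dense random nonnegative matrices. Theorem 5.2 gives no quantitative lower bound on the size of the trap. The best exponent in Theorem 4.7, and the success probability of Newton methods on random spectra, remain to be determined.

## References

[1] A. Borobia and R. Canogar, The real nonnegative inverse eigenvalue problem is NP-hard, *Linear Algebra Appl.* 522 (2017), 127–139.

[2] M. T. Chu and K. R. Driessel, Constructing symmetric nonnegative matrices with prescribed eigenvalues by differential equations, *SIAM J. Math. Anal.* 22 (1991), 1372–1387.

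[3] E. R. van Dam, Nonregular graphs with three eigenvalues, *J. Combin. Theory Ser. B* 73 (1998), 101–118.

[4] C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.* 7 (1970), 1–46.

[5] M. Fiedler, Eigenvalues of nonnegative symmetric matrices, *Linear Algebra Appl.* 9 (1974), 119–142.

[6] W. Guo, Eigenvalues of nonnegative matrices, *Linear Algebra Appl.* 266 (1997), 261–270.

[7] J. Jin, Z. T. Ke and B. Sui, A new impossibility region for the 5×5 symmetric nonnegative inverse eigenvalue problem, arXiv:2608.19435.

[8] C. R. Johnson, C. Marijuán, P. Paparella and M. Pisonero, The NIEP, arXiv:1703.10992.

[9] T. J. Laffey, Extreme nonnegative matrices, *Linear Algebra Appl.* 275–276 (1998), 349–357.

[10] J. R. Lee, S. Oveis Gharan and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, *J. ACM* 61 (2014), Article 37.

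[11] R. Orsi, Numerical methods for solving inverse eigenvalue problems for nonnegative matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006), 190–212.

[12] T. J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing* (1978), 216–226.

[13] G. W. Soules, Constructing symmetric nonnegative matrices, *Linear Multilinear Algebra* 13 (1983), 241–251.

[14] Z. Zhao, Z.-J. Bai and X.-Q. Jin, A Riemannian inexact Newton-CG method for nonnegative inverse eigenvalue problems: nonsymmetric case, arXiv:1706.03480.

[15] Z. Zhao, T.-T. Yao, Z.-J. Bai and X.-Q. Jin, A Riemannian inexact Newton dogleg method for constructing a symmetric nonnegative matrix with prescribed spectrum, arXiv:2110.15749.
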